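\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle_r}

\title{On a Short Proof of the Exponential Stability of\\ Projected Primal-Dual Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A saddle-point problem can be solved by following the projected dynamical system of its variational inequality. The main theorem of Bansode, Chinde, Wagh, Pasumarthy and Singh states that this system is globally exponentially stable, for every step parameter, if its map is Lipschitz continuous and strongly monotone in the chosen metric. This paper derives the theorem from the projection inequality and one application of the product rule. The Lyapunov function is a regularized gap function with its linear part removed. No Jacobian, error bound or restriction on the step is needed, and the proof gives the announced rate with a prefactor proportional to the initial error. It is also observed that no metric makes the gradient map of a Lagrangian strongly monotone. The same Lyapunov identity nevertheless gives the intended conclusion for strongly convex problems with full row rank linear inequality constraints, in every constant metric.
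\end{abstract}

\section{Introduction}
The primal-dual dynamics (PD dynamics) of Arrow, Hurwicz and Uzawa \cite{ahu} locates a saddle point of a Lagrangian by simultaneous descent and ascent. Its asymptotic stability under inequality constraints is studied in \cite{feijer,cherukuri}. In \cite{quli,dhingra}, global exponential stability is obtained for variants built on augmented Lagrangians. Bansode \textit{et al.} \cite{source} keep the ordinary Lagrangian and use the projected dynamical system of Friesz \textit{et al.} \cite{friesz} in a constant Riemannian metric. Their main result \cite[Theorem 3.2]{source}, restated in \cite[Theorem 2.5]{sequel}, is that Lipschitz continuity and strong monotonicity imply global exponential stability for every step parameter $\alpha>0$.

Two methods are well established for such systems. The first estimates the distance to the solution directly, as in \cite{gao,bot} and, locally for state-dependent metrics, in \cite{alshahrani}. It is short, but it restricts $\alpha$. It cannot give the whole theorem, because the distance can increase (Example \ref{ex:dist}).

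The second method uses the regularized gap function of Fukushima \cite{fukushima}, often added to the squared distance, as in \cite{xia}. It differentiates the gap through the Jacobian of the map and relies on lower bounds for the gap on the feasible set. In \cite{xiafeng}, exponential convergence is shown when the Jacobian is positive definite, and for a block of the state when the corresponding diagonal block is positive definite. However, the gap can grow linearly away from a solution on the boundary. Its decay alone therefore does not bound the error by a multiple of the initial error. A bound of that kind was recently proved in \cite{firing} for firing-rate networks, where the map is affine and the nonlinearity acts componentwise. That proof combines a Fenchel--Young gap with an extension and trapping argument.

\subsection{Motivation and contribution}
The proof in \cite{source} combines Lagrangian gaps, a correspondence between convexity and monotonicity on manifolds, and a stability theorem from \cite{gao} that requires a small $\alpha$. This paper uses none of these. It deletes the linear part of the classical gap Lyapunov function. What is left is a sum of two visibly nonnegative terms, both at most quadratic, and its derivative is a sum of three visibly nonpositive terms. The ingredients belong to earlier work, as detailed in Remark \ref{rem:credit}.

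The contributions are the following:
\begin{itemize}
\item The main theorem of \cite{source} is proved for all $\alpha,\beta>0$, with the rate announced there (Theorem \ref{thm:main}). Apart from textbook facts, whose proofs are included, the whole argument is Lemma \ref{lem:key} and one completed square.
\item The strong monotonicity of the Lagrangian gradient asserted in \cite[Proposition 3.1]{source} is shown to fail (Remark \ref{rem:fail}). The application to linearly constrained optimization is then derived from Lemma \ref{lem:key} without it (Theorem \ref{thm:pd}).
\end{itemize}

\subsection{Notations and Preliminaries}
The Euclidean norm is $\norm{\cdot}$. A fixed symmetric positive definite matrix $R$ defines the metric $\ip{u}{v}=u^TRv$ on $\R^N$, with norm $\norm{\cdot}_r$. The set $\M\subseteq\R^N$ is nonempty, closed and convex, and
\[
Pu=\arg\min_{v\in\M}\norm{u-v}_r .
\]
For a map $G:\M\to\R^N$, write $G_r=R^{-1}G$. In \cite{source}, $(\M,r)$ is called a Riemannian manifold. The metric used there is constant, and the variational inequality and the projection inequality used there are those of a closed convex set, so this is the setting adopted here.

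\subsubsection{The projection and its potential}
\begin{proposition}[Properties of the Projection, \cite{moreau}]\label{prop:proj}
The point $Pu$ is the only point of $\M$ such that
\begin{equation}
\ip{u-Pu}{v-Pu}\le0,\quad\forall v\in\M. \label{proj}
\end{equation}
For all $u,u'\in\R^N$,
\begin{equation}
\norm{Pu-Pu'}_r^2\le\ip{Pu-Pu'}{u-u'}, \label{firm}
\end{equation}
so $P$ is $1$-Lipschitz. The maximum in
\begin{equation}
\phi(u)=\max_{v\in\M}\big\{\ip{u}{v}-\tfrac12\norm{v}_r^2\big\} \label{phi}
\end{equation}
is attained at $Pu$, and $\phi$ is continuously differentiable with differential $\ip{Pu}{\cdot\,}$.
\end{proposition}
\begin{proof}
Inequality \eqref{proj} is the optimality condition of the convex problem that defines $Pu$. Adding its instances for $(u,Pu')$ and $(u',Pu)$ gives \eqref{firm}. The expression maximized in \eqref{phi} equals $\frac12\norm{u}_r^2-\frac12\norm{u-v}_r^2$, so the maximizer is $Pu$. Consequently
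\[
\ip{Pu}{u'-u}\le\phi(u')-\phi(u)\le\ip{Pu'}{u'-u},
\]
and the continuity of $P$ gives the last claim.
\end{proof}

\subsubsection{Variational inequality and monotonicity}
\begin{definition}[Variational Inequality]
A point $z^*\in\M$ solves $\mathrm{VI}(G,\M)$ if $(z-z^*)^TG(z^*)\ge0$ for all $z\in\M$.
\end{definition}
Since $\ip{G_r(z)}{v}=G(z)^Tv$, inequality \eqref{proj} shows that, for any $\alpha>0$, the solutions are exactly the points of $\M$ with
\begin{equation}
z^*=P[z^*-\alpha G_r(z^*)]. \label{fix}
\end{equation}

\begin{definition}[Lipschitz and Strongly Monotone Maps]
The map $G_r$ is $\ell$-Lipschitz, respectively $\nu$-strongly monotone, if for all $z_1,z_2\in\M$,
\begin{align}
\norm{G_r(z_1)-G_r(z_2)}_r&\le\ell\norm{z_1-z_2}_r, \label{lip}\\
\ip{G_r(z_1)-G_r(z_2)}{z_1-z_2}&\ge\nu\norm{z_1-z_2}_r^2. \label{mon}
\end{align}
\end{definition}

\section{Saddle-point problem and its projected dynamics}
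\subsection{The variational inequality of the Lagrangian}
The motivating problem is
\begin{equation}
\text{minimize } f(x)\quad\text{subject to } Ax\le b, \label{opt}
\end{equation}
where $f:\R^n\to\R$ is differentiable and $A\in\R^{m\times n}$. The next two assumptions are needed for Theorem \ref{thm:pd} but not for Theorem \ref{thm:main}.
\begin{assumption}\label{as:f}
On $\R^n$ with the Euclidean metric, $\nabla f$ is $\ell_f$-Lipschitz and $\mu$-strongly monotone, with $\mu>0$.
\end{assumption}
\begin{assumption}\label{as:A}
$AA^T\ge q_1I$ for some $q_1>0$.
\end{assumption}
The Lagrangian is $L(x,\lambda)=f(x)+\lambda^T(Ax-b)$. For convex $f$, its saddle points are the Karush--Kuhn--Tucker (KKT) pairs of \eqref{opt}. These are the solutions $z=(x,\lambda)$ of $\mathrm{VI}(G,\M)$ with
\begin{equation}
G(z)=\begin{bmatrix}\nabla f(x)+A^T\lambda\\ b-Ax\end{bmatrix},\qquad \M=\R^n\times\R^m_{\ge0}. \label{kkt}
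\end{equation}
The primal variable is left unconstrained, as specified in \cite{sequel} after equation (10) there. Example \ref{ex:set} shows why this is necessary. Accordingly, Assumption \ref{as:f} is made on $\R^n$, whereas \cite{source} states strong monotonicity of $\nabla f$ on the feasible set.

\subsection{Trajectories of the projected PD dynamics}
From here until Section \ref{sec:pd}, $\M$ is general and $G$ is any map satisfying \eqref{lip}. For $\alpha,\beta>0$, the dynamics of \cite{source} is
\begin{equation}
\dot z=\beta\{P[z-\alpha G_r(z)]-z\}. \label{dyn}
\end{equation}
By \eqref{fix}, its equilibria are the solutions of $\mathrm{VI}(G,\M)$.

\begin{proposition}[Existence and Invariance, cf.\ \cite{xiawang}]\label{prop:exist}
For each $z(0)\in\M$, system \eqref{dyn} has a unique solution $z:[0,\infty)\to\M$.
\end{proposition}
\begin{proof}
The map $T(z)=P[Pz-\alpha G_r(Pz)]$ is Lipschitz on $\R^N$. Hence $\dot z=\beta\{T(z)-z\}$, which agrees with \eqref{dyn} on $\M$, has a unique global solution. This solution satisfies
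\[
z(t)=e^{-\beta t}z(0)+\int_0^t\beta e^{-\beta(t-\tau)}T(z(\tau))\,d\tau .
\]
The right side is an average of points of $\M$, so it lies in $\M$.
\end{proof}
If $G_r$ is Lipschitz on a larger domain, as in \cite{source}, solutions are unique in that domain as well, so no other trajectory starts from $z(0)$.

\subsection{Lyapunov analysis}\label{sec:lyap}
Let $z^*$ solve $\mathrm{VI}(G,\M)$. Translate coordinates so that $z^*=0$, and rescale time so that $\beta=1$. From now on $P$ and $\phi$ refer to the translated set. Along a trajectory, put
\[
u=z-\alpha G_r(z),\qquad y=Pu=z+\dot z,\qquad w=\alpha\big(G_r(z)-G_r(0)\big),
\]
and define
\begin{equation}
V=\phi(u)+\ip{w}{z},\qquad p=\ip{y}{z-w-y}=-\ip{y}{\dot z+w}. \label{V}
\end{equation}
Since $z$ is continuously differentiable, $w$ and $V$ are locally Lipschitz in $t$. They are therefore absolutely continuous, and relations involving their derivatives are understood to hold for almost every $t$.

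\begin{lemma}\label{lem:key}
Along every trajectory of \eqref{dyn},
\begin{equation}
p\ge0,\qquad 0\le\phi(u)\le p+\tfrac12\norm{y}_r^2,\qquad V\le\tfrac12(1+\alpha^2\ell^2)\norm{z}_r^2, \label{bounds}
\end{equation}
and
\begin{equation}
\dot V=-p-\ip{w}{z}-\ip{\dot w}{\dot z}. \label{key}
\end{equation}
\end{lemma}
\begin{proof}
Let $u^*=-\alpha G_r(0)$, so that $Pu^*=0$ and $u-u^*=z-w$. Then $p\ge0$ is \eqref{firm} for the pair $u,u^*$. Taking $v=0$ in \eqref{phi} gives $\phi(u)\ge0$. By \eqref{proj}, $\ip{u^*}{y}\le0$, and hence
\[
\phi(u)=\ip{u}{y}-\tfrac12\norm{y}_r^2\le\ip{z-w}{y}-\tfrac12\norm{y}_r^2 .
\]
The right side equals $p+\frac12\norm{y}_r^2$ and is at most $\frac12\norm{z-w}_r^2$. Thus $V\le\frac12\norm{z}_r^2+\frac12\norm{w}_r^2$, and \eqref{lip} completes \eqref{bounds}. Finally, Proposition \ref{prop:proj} and $y=z+\dot z$ give
\[
\dot V=\ip{y}{\dot z-\dot w}+\ip{\dot w}{z}+\ip{w}{\dot z}
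=\ip{y}{\dot z+w}-\ip{w}{z}-\ip{\dot w}{\dot z}.\qedhere
\]
\end{proof}

\section{Exponential stability in a Riemannian metric}
\subsection{Strongly monotone maps}
Under \eqref{mon}, Lemma \ref{lem:key} places $V$ between two positive multiples of $\norm{z}_r^2$ and gives $\dot V\le-\alpha\nu\norm{z}_r^2$. This is already global exponential stability. The proof below subtracts a multiple of $\norm{z}_r^2$ from $V$ only in order to reach the rate announced in \cite{source}.

\begin{theorem}[Main Theorem of \cite{source}]\label{thm:main}
Let $G_r$ satisfy \eqref{lip} and \eqref{mon} with $0<\nu\le\ell$. Then $\mathrm{VI}(G,\M)$ has a unique solution $z^*$. For all $\alpha,\beta>0$ and $z(0)\in\M$, the solution of \eqref{dyn} satisfies
\begin{equation}
\norm{z(t)-z^*}_r\le\sqrt{\frac{1+\alpha^2\ell^2}{\alpha\nu}}\;e^{-\beta\min\{1,\alpha\nu\}t/2}\,\norm{z(0)-z^*}_r,\quad\forall t\ge0. \label{rate}
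\end{equation}
\end{theorem}
\begin{proof}
By \eqref{lip} and \eqref{mon}, the map $z\mapsto P[z-\nu\ell^{-2}G_r(z)]$ is a contraction of $\M$ with factor $(1-\nu^2/\ell^2)^{1/2}$. By \eqref{fix}, its fixed point is the unique solution $z^*$.

Use the normalization of Section \ref{sec:lyap}. Apply \eqref{mon} to the pair $z(t),0$. Apply it also to the pair $z(t+h),z(t)$, divide by $h^2$ and let $h\to0$. This yields
\[
\ip{w}{z}\ge\alpha\nu\norm{z}_r^2,\qquad \ip{\dot w}{\dot z}\ge\alpha\nu\norm{\dot z}_r^2 .
\]
Put $\rho=\min\{1,\alpha\nu\}$ and
\[
\sigma=\ip{w}{z}-\tfrac\rho2\norm{z}_r^2\ge\tfrac{\alpha\nu}2\norm{z}_r^2,\qquad V_1=V-\tfrac\rho2\norm{z}_r^2=\phi(u)+\sigma .
\]
By \eqref{key}, then $y=z+\dot z$, and finally $\rho\le1$ and \eqref{bounds},
\begin{align*}
\dot V_1&\le-p-\sigma-\tfrac\rho2\big(\norm{z}_r^2+2\ip{z}{\dot z}+\norm{\dot z}_r^2\big)\\
&=-p-\sigma-\tfrac\rho2\norm{y}_r^2\;\le\;-\rho V_1 .
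\end{align*}
Therefore
\[
\tfrac{\alpha\nu}2\norm{z(t)}_r^2\le V_1(t)\le e^{-\rho t}V_1(0)\le\tfrac12(1+\alpha^2\ell^2)e^{-\rho t}\norm{z(0)}_r^2 .
\]
In the original coordinates and time, this is \eqref{rate}.
\end{proof}

\begin{remark}
The proof in \cite{source} also quotes from \cite{gao} an estimate for small $\alpha$. It follows here by the usual argument. Expanding $p\ge0$ gives
\begin{equation}
\ip{z}{\dot z}\le-\norm{\dot z}_r^2-\ip{w}{\dot z}-\ip{w}{z}. \label{dist}
\end{equation}
Under \eqref{mon}, the right side is at most $\frac14\norm{w}_r^2-\alpha\nu\norm{z}_r^2$. Hence
\[
\norm{z(t)-z^*}_r\le e^{-\alpha\beta(4\nu-\alpha\ell^2)t/4}\norm{z(0)-z^*}_r .
\]
For $\alpha<4\nu/\ell^2$ this implies the quoted estimate, which has $8$ in place of the denominator $4$.
\end{remark}

\begin{remark}\label{rem:credit}
Let $g(z)=\max_{v\in\M}\{\alpha\ip{G_r(z)}{z-v}-\frac12\norm{z-v}_r^2\}$ be the gap function of \cite{fukushima}. Expanding the square shows that
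\[
V=g(z)+\tfrac12\norm{z-z^*}_r^2-\alpha\ip{G_r(z^*)}{z-z^*}.
\]
The first two terms form the classical Lyapunov function of projection neural networks (see, for example, \cite{xia}), and $\ip{\dot w}{\dot z}$ plays the role of the Jacobian term in Fukushima's descent estimate. The last term is what makes $V$ quadratically bounded. For instance, if $\M=[0,\infty)$, $G(z)=z+1$ and $R=\alpha=1$, then $g=z+z^2/2$ while $V=z^2$. Placing the potential of the nonlinearity, centered at the equilibrium, in a Lyapunov function is the Lur'e--Postnikov idea \cite{khalil}. A related integral function appears in \cite{firing}.
\end{remark}

\subsection{The gradient map of the Lagrangian}\label{sec:pd}
\begin{remark}\label{rem:fail}
For $m\ge1$, the map \eqref{kkt} does not satisfy \eqref{mon} for any $R$ and $\nu>0$. Indeed,
\begin{equation}
\ip{G_r(z_1)-G_r(z_2)}{z_1-z_2}=\big(\nabla f(x_1)-\nabla f(x_2)\big)^T(x_1-x_2), \label{partial}
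\end{equation}
which vanishes when $x_1=x_2$ and $\lambda_1\ne\lambda_2$. The matrix computation in \cite[Proposition 3.1]{source} concerns the monotonicity of $R^{-1}G$ in the Euclidean inner product, which is a different property.
\end{remark}

Thus Theorem \ref{thm:main} does not apply to problem \eqref{opt}. Lemma \ref{lem:key} still controls the primal error and the primal velocity. The multiplier error can then be recovered through the full row rank of $A$, which serves the same purpose in \cite{quli,liuhu}.

\begin{theorem}\label{thm:pd}
Let Assumptions \ref{as:f} and \ref{as:A} hold, and let $G$ and $\M$ be given by \eqref{kkt}. Then $L$ has a unique saddle point $z^*$. For every symmetric positive definite $R$ and every $\alpha>0$ there are $C,\gamma>0$ such that, for all $\beta>0$ and $z(0)\in\M$, the solution of \eqref{dyn} satisfies
\[
\norm{z(t)-z^*}_r\le Ce^{-\beta\gamma t}\norm{z(0)-z^*}_r,\quad\forall t\ge0 .
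\]
\end{theorem}
\begin{proof}
Problem \eqref{opt} is feasible because $A$ is onto, and it has a minimizer because $f$ is strongly convex. The constraints are affine, so a KKT pair $z^*=(x^*,\lambda^*)$ exists. Its uniqueness will follow from the estimate, since every saddle point is an equilibrium. Assumption \ref{as:f} gives \eqref{lip} for some $\ell$.

Use the normalization of Section \ref{sec:lyap}, with $z=(\xi,\eta)=(x-x^*,\lambda-\lambda^*)$. Put $\delta=\nabla f(x)-\nabla f(x^*)$ and $s^2=\norm{\xi}^2+\norm{\dot\xi}^2$, and note that
\[
Rw=\alpha\,(\delta+A^T\eta,\,-A\xi).
\]
As in the previous proof, \eqref{partial} gives $\ip{w}{z}\ge\alpha\mu\norm{\xi}^2$ and $\ip{\dot w}{\dot z}\ge\alpha\mu\norm{\dot\xi}^2$. By Lemma \ref{lem:key},
\begin{equation}
V\ge0,\qquad\dot V\le-\alpha\mu s^2. \label{primal}
\end{equation}

The set $\M$ is invariant under translation by $\R^n\times\{0\}$. By \eqref{proj}, both $u-y$ and $u^*=-\alpha G_r(0)$ are $r$-orthogonal to this subspace. So is $u^*-(u-y)=\dot z+w$, which means
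\begin{equation}
\alpha(\delta+A^T\eta)=-(R\dot z)_x, \label{row}
\end{equation}
where the subscript selects the first $n$ coordinates. This equation has two consequences, with constants $c_1,c_2>0$ that depend only on $R,A,\ell_f$ and $\alpha$. First, $\sqrt{q_1}\norm{\eta}\le\ell_f\norm{\xi}+\alpha^{-1}\norm{R\dot z}$, and so
\begin{equation}
\norm{z}_r^2\le c_1\big(s^2+\norm{\dot z}_r^2\big). \label{obs}
\end{equation}
Second, by Young's inequality,
\begin{equation}
-\ip{w}{\dot z}=(R\dot z)_x^T\dot\xi+\alpha(A\xi)^T\dot\eta\le\tfrac12\norm{\dot z}_r^2+c_2s^2. \label{cross}
\end{equation}

Inequality \eqref{dist} uses only $p\ge0$. Together with \eqref{cross} and $\ip{w}{z}\ge0$, it gives $\ip{z}{\dot z}\le-\frac12\norm{\dot z}_r^2+c_2s^2$. Let
\[
V_2=\tfrac12\norm{z}_r^2+KV,\qquad K=\frac{c_2+1/2}{\alpha\mu},\qquad c_3=1+K(1+\alpha^2\ell^2).
\]
By \eqref{bounds}, \eqref{primal} and \eqref{obs},
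\[
\tfrac12\norm{z}_r^2\le V_2\le\tfrac{c_3}2\norm{z}_r^2,\qquad
\dot V_2\le-\tfrac12\big(s^2+\norm{\dot z}_r^2\big)\le-\frac{V_2}{c_1c_3}.
\]
The estimate follows with $C=\sqrt{c_3}$ and $\gamma=1/(2c_1c_3)$.
\end{proof}

Theorem \ref{thm:pd} covers the metric of \cite{source}, given by $R^{-1}=\left[\begin{smallmatrix}kI&A^T\\A&kI\end{smallmatrix}\right]$ with $k>\norm{A}$. It also covers $R=I$, so a change of metric is not needed for exponential stability.

\section{Examples}
\begin{example}[The distance can increase]\label{ex:dist}
Let $\M=\R^2_{\ge0}$, $R=I$, $\alpha=\beta=1$ and $G(z)=\left[\begin{smallmatrix}1&-3\\3&1\end{smallmatrix}\right]z$. Theorem \ref{thm:main} applies with $\nu=1$ and $z^*=0$. At $z=(1,1)$ one finds $y=(3,0)$ and $\dot z=(2,-1)$, so $z^T\dot z=1>0$. Hence the squared distance is not a Lyapunov function, and the prefactor in \eqref{rate} cannot be replaced by $1$.
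\end{example}

\begin{example}[The choice of $\M$]\label{ex:set}
In \cite{source}, the variational inequality is written over the product of $\{x:Ax\le b\}$ with the multiplier set. This imposes the constraint twice and can destroy uniqueness. Take $n=m=1$, $f(x)=\frac12(x-1)^2$, $A=1$ and $b=0$. Then $G(0,\lambda)=(\lambda-1,0)$, so every $(0,\lambda)$ with $0\le\lambda\le1$ solves the variational inequality over $(-\infty,0]\times[0,\infty)$. All these points are equilibria in every metric, so none of them is asymptotically stable. Over the set in \eqref{kkt}, the only solution is $(0,1)$.
\end{example}

\section{Conclusions and discussion}
This paper has reduced the exponential stability of the projected PD dynamics to identity \eqref{key}. The projection gives the sign of its first term, and monotonicity gives the signs of the other two. For strongly monotone maps this proves the main theorem of \cite{source} for every step parameter. For the Lagrangian of \eqref{opt}, where strong monotonicity is unavailable, the same identity and the primal equation \eqref{row} give global exponential stability in every constant metric. The argument differentiates a fixed potential $\phi$, and so it does not address metrics that vary with the state.

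\begin{thebibliography}{99}
\bibitem{ahu} K. J. Arrow, L. Hurwicz, and H. Uzawa. \emph{Studies in Linear and Non-Linear Programming}. Stanford University Press, 1958.
\bibitem{feijer} D. Feijer and F. Paganini. Stability of primal--dual gradient dynamics and applications to network optimization. \emph{Automatica}, 46(12):1974--1981, 2010.
\bibitem{cherukuri} A. Cherukuri, E. Mallada, and J. Cort\'es. Asymptotic convergence of constrained primal--dual dynamics. \emph{Systems \& Control Letters}, 87:10--15, 2016.
\bibitem{quli} G. Qu and N. Li. On the exponential stability of primal-dual gradient dynamics. \emph{IEEE Control Systems Letters}, 3(1):43--48, 2019.
\bibitem{dhingra} N. K. Dhingra, S. Z. Khong, and M. R. Jovanovi\'c. The proximal augmented Lagrangian method for nonsmooth composite optimization. \emph{IEEE Transactions on Automatic Control}, 64(7):2861--2868, 2019.
\bibitem{source} P. A. Bansode, V. Chinde, S. R. Wagh, R. Pasumarthy, and N. M. Singh. On the exponential stability of projected primal-dual dynamics on a Riemannian manifold. arXiv:1905.04521, 2019.
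\bibitem{friesz} T. L. Friesz, D. Bernstein, N. J. Mehta, R. L. Tobin, and S. Ganjalizadeh. Day-to-day dynamic network disequilibria and idealized traveler information systems. \emph{Operations Research}, 42(6):1120--1136, 1994.
\bibitem{sequel} P. Bansode, V. Chinde, S. R. Wagh, R. Pasumarthy, and N. M. Singh. On the geometry and linear convergence of primal-dual dynamics. arXiv:2010.02738, 2020.
\bibitem{gao} X.-B. Gao. Exponential stability of globally projected dynamic systems. \emph{IEEE Transactions on Neural Networks}, 14(2):426--431, 2003.
\bibitem{bot} R. I. Bo\c{t} and E. R. Csetnek. Convergence rates for forward-backward dynamical systems associated with strongly monotone inclusions. arXiv:1504.01863, 2015.
\bibitem{alshahrani} M. Alshahrani. State-dependent metric projection neural network for variational inequalities. arXiv:2607.14519, 2026.
\bibitem{fukushima} M. Fukushima. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. \emph{Mathematical Programming}, 53:99--110, 1992.
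\bibitem{xia} Y. Xia. An extended projection neural network for constrained optimization. \emph{Neural Computation}, 16(4):863--883, 2004.
\bibitem{xiafeng} Y. Xia and G. Feng. On convergence rate of projection neural networks. \emph{IEEE Transactions on Automatic Control}, 49:91--96, 2004.
\bibitem{firing} Global stability certificates for asymmetric firing-rate networks. Preprint, arXiv:2612.15707, 2026.
\bibitem{moreau} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 93:273--299, 1965.
\bibitem{xiawang} Y. S. Xia and J. Wang. On the stability of globally projected dynamical systems. \emph{Journal of Optimization Theory and Applications}, 106(1):129--150, 2000.
\bibitem{khalil} H. K. Khalil. \emph{Nonlinear Systems}. Prentice Hall, third edition, 2002.
\bibitem{liuhu} K. Liu and J. Hu. Fischer--Burmeister-based multiplier dynamics in inequality-constrained optimization. arXiv:2611.02991, 2026.
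\end{thebibliography}
\end{document}
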